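\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\renewenvironment{abstract}{\bf\small {\em Abstract---}}{\par}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\ES}{$m$-\textsc{Exact-Sparse}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\support}{support}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\argmax}{arg\,max}
\DeclareMathOperator{\argmin}{arg\,min}

\title{The Restricted Isometry Threshold of Frank-Wolfe and\\ Matching Pursuit for the \ES{} Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the restricted isometry condition under which Matching Pursuit, and the Frank-Wolfe algorithm with an arbitrarily overestimated radius, recover every $m$-sparse vector when the number of iterations is unlimited. The condition $\delta_{m+1}<1/(\sqrt m+1)$ is sufficient. We prove that $\delta_K\le 45/\sqrt m$ is not, however large the order $K$, even together with a coherence $O(1/m)$: both algorithms can converge exponentially to a wrong, non-sparse representation. Hence, unlike Basis Pursuit and Orthogonal Matching Pursuit, they have no exact recovery guarantee under any fixed restricted isometry constant.
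\end{abstract}

\section{Introduction}
A signal is $m$-sparse in a dictionary if it is a linear combination of at most $m$ atoms. The \ES{} problem is to compute the coefficients of this combination from the signal. A redundant dictionary represents the signal in infinitely many ways, so an iterative method has two tasks. Its residual must tend to zero, and its coefficients must tend to the sparse representation. This paper is about the second task.

For dictionaries of coherence $\mu<1/(2m-1)$, Tropp~\cite{T04} and Gribonval and Vandergheynst~\cite{GV06} showed that Orthogonal Matching Pursuit (OMP)~\cite{PRK93} and Matching Pursuit (MP)~\cite{MZ93} never leave the support. Cherfaoui, Emiya, Ralaivola and Anthoine~\cite{CERA18,CERA19} proved the same for the Frank-Wolfe algorithm~\cite{FW56} on an $l_1$ ball. They obtained exponential convergence to the sparse vector whenever the radius exceeds its $l_1$ norm, so that any overestimate of this norm can be used. Their experiments show exponential convergence for larger $m$, and they ask in~\cite{CERA19} how tight the sparsity bound is.

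The usual way to go beyond coherence is through the restricted isometry constants $\delta_K$~\cite{CT05}. Basis Pursuit recovers every $m$-sparse vector if $\delta_{2m}<1/\sqrt2$~\cite{CZ14}. A greedy selection can pick a wrong atom as soon as $\delta_{m+1}=1/\sqrt m$~\cite{MS12}, but Zhang~\cite{Z11} proved that OMP repairs such mistakes: it succeeds in $30m$ iterations if $\delta_{31m}<1/3$. MP and Frank-Wolfe can also return to a wrong atom and cancel its coefficient, so it is natural to hope for a similar theorem. The closest results we know concern MP, under the name $L_2$Boosting. Luo, Spindler and Kueck~\cite{LSK16} proved polynomial decay of the residual under a sparse eigenvalue condition, for as many iterations as the order of that condition allows. Vogt~\cite{V18} showed that MP can miss the sparse vector under the restricted nullspace property. That property is much weaker than restricted isometry, and $\delta_{m+1}$ is close to $1$ in his example.

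We prove that Zhang's theorem has no analogue for MP, or for Frank-Wolfe with a large radius. The restricted isometry constant needed to reach the sparse vector in the limit has the same order, $1/\sqrt m$, as the one needed never to make a mistake. This holds for restricted isometry of every order. The failure occurs on an open set of signals and for every way of breaking ties, and no stopping rule avoids it.

\section{The problem and the algorithm}
\subsection{The \ES{} problem}
We write $x(i)$ for the coordinates of $x\in\R^n$, $\|x\|_0$ for the size of its support, and $x|_J$ for the vector equal to $x$ on $J$ and to zero elsewhere. The canonical basis is $(e_i)$. A dictionary is a matrix $\Phi=[\varphi_1,\dots,\varphi_n]\in\R^{d\times n}$ whose columns, the atoms, have unit norm. We identify atoms with their indices. Given $y=\Phi x^*$ with $\|x^*\|_0\le m$, we look for $x^*$ through the relaxation
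\begin{equation}\label{eq:relax}
\min_{x\in\R^n}\ \tfrac12\|y-\Phi x\|_2^2\quad\text{s.t. }\|x\|_1\le\beta .
\end{equation}
If $\beta>\|x^*\|_1$ and $n>d$, this problem has infinitely many solutions, and the algorithm decides which one is returned.

\subsection{The Frank-Wolfe algorithm}
Algorithm~\ref{algo} is the method of~\cite{CERA18}. Ties in the choice of $i_k$ are broken arbitrarily. If the residual vanishes, the sequence of iterates is continued as a constant.

\begin{algorithm}[ht]
\KwData{signal $y$, dictionary $\Phi$, radius $\beta$.}
$x_0=0$\\
\For{$k=0,1,2,\dots$}{
$r_k=y-\Phi x_k$\\
$i_k\in\argmax_i|\ps{\varphi_i,r_k}|$\\
$s_k=\sign(\ps{\varphi_{i_k},r_k})\,\beta e_{i_k}$\\
$\gamma_k=\argmin_{\gamma\in[0,1]}\|r_k-\gamma\Phi(s_k-x_k)\|_2^2$\\
$x_{k+1}=x_k+\gamma_k(s_k-x_k)$}
\caption{Frank-Wolfe algorithm}\label{algo}
\end{algorithm}

MP uses the same selection with the update $x_{k+1}=x_k+\ps{\varphi_{i_k},r_k}e_{i_k}$. We treat it as the case $\beta=\infty$ of Algorithm~\ref{algo}. The analysis uses the Gram matrix $G=\Phi^t\Phi$ and the \emph{error} $h_k=x^*-x_k$. The entries of $Gh_k=\Phi^tr_k$ are the \emph{correlations}, and $\tau_k=\|Gh_k\|_\infty$.

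\section{Recovery property and limit of the iterates}
The coherence of $\Phi$ is $\mu=\max_{i\ne l}|G(i,l)|$. Its restricted isometry constant $\delta_K$ is the least $\delta$ such that $|x^t(G-I)x|\le\delta\|x\|_2^2$ whenever $\|x\|_0\le K$.

Theorem~\ref{th:pos} gives the sufficient condition. It is the argument of Mo and Shen~\cite{MS12} inserted in the induction of~\cite{CERA19}, and is included for comparison. Theorem~\ref{th:neg} is our main result.

\begin{Theorem}\label{th:pos}
Let $y=\Phi x^*$ with $\|x^*\|_0\le m$, and let $\|x^*\|_1\le\beta\le\infty$. If $\delta_{m+1}<1/(\sqrt m+1)$, then Algorithm~\ref{algo} only selects atoms of $\support(x^*)$, and $x_k\to x^*$.
\end{Theorem}

\begin{proof}
Put $S=\support(x^*)$ and $\delta=\delta_{m+1}$. If $h_k\neq0$ is supported in $S$, then
\[
(1-\delta)\|h_k\|_2^2\le\ps{h_k,Gh_k}\le\sqrt m\,\|h_k\|_2\max_{i\in S}|(Gh_k)(i)|,
\]
while $|(Gh_k)(l)|\le\delta\|h_k\|_2$ for $l\notin S$. As $\delta<(1-\delta)/\sqrt m$, we get $i_k\in S$, and $h_{k+1}$ is supported in $S$. Next, $r_k\to0$: this follows from~\cite{FW56} if $\beta<\infty$, and from the display and $\|r_{k+1}\|_2^2=\|r_k\|_2^2-\tau_k^2$ if $\beta=\infty$. Finally $(1-\delta)\|h_k\|_2^2\le\|r_k\|_2^2$.
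\end{proof}

\begin{Theorem}\label{th:neg}
Let $0<\delta\le\frac12$ and let $\lambda\ge1$ be an integer. There is $\eta>0$, depending only on $\delta$ and $\lambda$, with the following property. For every integer $m\ge(45/\delta)^2$ there are a dictionary $\Phi\in\R^{(n-1)\times n}$ and a vector $w\in\R^n$ with
\[
\delta_{\lambda m}\le\delta,\qquad \mu\le\delta^2/9,\qquad n\le m/\eta,\qquad \|w\|_0<m,\qquad\|w\|_\infty=1,
\]
such that, whenever $\|x^*-w\|_\infty\le\eta$ and $\|x^*\|_1/\eta\le\beta\le\infty$, every run of Algorithm~\ref{algo} on $y=\Phi x^*$ satisfies:
\begin{enumerate}
\item[(i)] $\|r_{k+1}\|_2^2\le(1-\frac1{4n})\|r_k\|_2^2$ for all $k\ge0$;
\item[(ii)] $x_k$ converges to a vector that has more than $\lambda m$ coordinates of modulus at least $2\eta$ outside $\support(w)$;
\item[(iii)] $\|x_k-x^*\|_2\ge\eta\|x^*\|_2$ for all $k\ge0$.
\end{enumerate}
\end{Theorem}

Taking $\delta=45/\sqrt m$, $\lambda\ge K/m$ and $x^*=w$ gives the threshold.

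\begin{Corollary}
Let $m\ge8100$ and $K>m$. Let $\delta^*(m,K)$ be the supremum of the $\delta$ for which $\delta_K\le\delta$ implies $x_k\to x^*$ for every $m$-sparse $x^*$ and every finite $\beta>\|x^*\|_1$. Then
\[
\frac1{\sqrt m+1}\ \le\ \delta^*(m,K)\ \le\ \frac{45}{\sqrt m}.
\]
The same bounds hold for MP. They also hold if only dictionaries with $\mu\le225/m$ are allowed.
\end{Corollary}

The idea of the proof is the following. A wrong limit differs from $x^*$ by a kernel vector, which has more than $K$ nonzero entries. So the error must spread over many more atoms than it started on, although a flat error on $m$ atoms can attract only $O(1)$ wrong atoms when $\delta=O(1/\sqrt m)$. We store in the signal about $m/4$ orthogonal sign patterns of decreasing amplitudes. Each pattern in turn attracts eight new atoms, which erase it and uncover the next one. A small perturbation of the dictionary leaves prescribed tiny errors on these atoms, and we prescribe two scaled copies of a signal of the same kind. The error thus doubles its support as often as we like, without any growth of $\delta_K$. It is finally absorbed by a second representation of the residual.

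The attraction of a wrong atom through inner products of order $1/m$ is the example of~\cite{MS12}, and a single spread-out kernel vector is used in~\cite{V18}. Building a dictionary around a prescribed greedy trajectory is a classical method for lower bounds on rates~\cite{LT03}. The new ingredient is the replication of the error.

\subsection{Forced schedules}
We first reduce the theorem to a finite computation. Exponential decay of the residual for a large radius is known~\cite{BT04,CERA18}; we need it together with bounds on the steps.

\begin{Lemma}\label{lem:large}
Assume that $\|\Phi^tr\|_2^2\ge\frac12\|r\|_2^2$ for all $r\in\R^d$, and that $\rho:=12\sqrt n\,\|y\|_2/\beta\le\frac1{10}$. Then for all $k$,
\begin{equation}\label{eq:path}
\|r_{k+1}\|_2^2\le\Big(1-\frac1{4n}\Big)\|r_k\|_2^2,\qquad\sum_{j\ge k}\|x_{j+1}-x_j\|_1\le12\sqrt n\,\|r_k\|_2 .
\end{equation}
Moreover, with $\gamma_k=0$ when $\beta=\infty$,
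\begin{equation}\label{eq:step}
h_{k+1}=h_k-\big((Gh_k)(i_k)+\epsilon_k\big)e_{i_k}+\gamma_kx_k,\qquad|\epsilon_k|\le4\rho\tau_k,\qquad\sum_k\gamma_k\le\rho .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\beta<\infty$. We show by induction that $\|x_k\|_1\le\rho\beta$. Suppose that this holds at step $k$ and that $r_k\ne0$. Then $\ps{r_k,\Phi(s_k-x_k)}/(\beta\tau_k)$ and $\|\Phi(s_k-x_k)\|_2/\beta$ both lie in $[1-\rho,1+\rho]$. The unconstrained minimizer $\gamma$ of the line search therefore satisfies $|\beta\gamma-\tau_k|\le4\rho\tau_k$. It belongs to $[0,1]$ because $\tau_k\le\|r_k\|_2\le\|y\|_2\le\beta/120$, so it equals $\gamma_k$. Hence
\begin{equation}\label{eq:dec}
\|x_{k+1}-x_k\|_1\le2\tau_k,\qquad\|r_k\|_2^2-\|r_{k+1}\|_2^2\ge\Big(\frac{1-\rho}{1+\rho}\Big)^2\tau_k^2\ge\frac{\tau_k^2}2 .
\end{equation}
Since $\tau_k^2\ge\|r_k\|_2^2/(2n)$, we obtain the rate, and also
\[
\|r_k\|_2-\|r_{k+1}\|_2\ge\frac{\tau_k^2}{4\|r_k\|_2}\ge\frac{\tau_k}{6\sqrt n}.
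\]
Summing gives $\|x_{k+1}\|_1\le12\sqrt n\|y\|_2=\rho\beta$, which closes the induction. Summing also gives \eqref{eq:path} and $\sum_k\gamma_k\le2\sum_k\tau_k/\beta\le\rho$. If $\beta=\infty$, then \eqref{eq:step} and \eqref{eq:dec} are immediate, and \eqref{eq:path} follows in the same way.
\end{proof}

For a set $J$ of atoms, put $T_Jh=h-(Gh)|_J$. If the atoms of a set $I$ are pairwise orthogonal, then $T_I$ is the result of one MP step on each of them, in any order. We call this a \emph{sweep} of $I$.

A \emph{schedule} is a sequence $(I_1,\dots,I_Q)$ of nonempty proper subsets of the dictionary, each made of pairwise orthogonal atoms. Its \emph{states} from $\bar h_0$ are $\bar h_q=T_{I_q}\bar h_{q-1}$, and its \emph{margin} from $\bar h_0$ is
\[
\min\Big\{\,|(G\bar h_{q-1})(i)|-|(GT_J\bar h_{q-1})(l)|\ :\ 1\le q\le Q,\ J\subseteq I_q,\ i\in I_q,\ l\notin I_q\Big\}.
\]
The schedule is \emph{forced} if its margin is positive. The margin is continuous in $(G,\bar h_0)$ and positively homogeneous in $\bar h_0$.

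\begin{Lemma}\label{lem:track}
In the setting of Lemma~\ref{lem:large}, let a schedule of length $Q$ have margin at least $\omega>0$ from $w$. Let $\Lambda\ge1$ bound the $l_1$ norms of the rows of $G$ and the $l_\infty$ norms of the states. Let $0<\varepsilon<\min(1,\omega/(2\Lambda))$. There is $\eta_0>0$, depending only on $Q,\Lambda,\varepsilon$, such that the following holds if $\|x^*-w\|_\infty\le\eta_0$ and $\rho\le\eta_0$.

Algorithm~\ref{algo} selects each atom of $I_1$ once, then each atom of $I_2$ once, and so on up to $I_Q$. When it has selected the part $J$ of $I_q$, its error is within $\varepsilon$ of $T_J\bar h_{q-1}$ in $l_\infty$ norm.
\end{Lemma}

\begin{proof}
We take $\eta_0\le\varepsilon$ and argue by induction on the iterations. Suppose that the error is within $\varepsilon$ of $T_J\bar h_{q-1}$, with $J\ne I_q$. The correlations of $T_J\bar h_{q-1}$ vanish on $J$ and equal those of $\bar h_{q-1}$ on $I_q\setminus J$. The true correlations differ from them by less than $\omega/2$, so the next atom $i$ belongs to $I_q\setminus J$. Also $\|x_k\|_\infty\le4\Lambda$ and $\tau_k\le2\Lambda^2$.

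Let $h$ be the true error at the start of the sweep, and $\Delta=\|h-\bar h_{q-1}\|_\infty$. By \eqref{eq:step}, the current error is the sum of $h$, of a vector supported on $J$, and of terms $\gamma_jx_j$ whose $l_\infty$ norms add up to at most $4\rho\Lambda$. By orthogonality, the correlation of $i$ is within $\Lambda(\Delta+4\rho\Lambda)$ of $(G\bar h_{q-1})(i)$. Each atom is selected only once in the sweep, so the deviation after this step is at most
\[
(1+\Lambda)(\Delta+4\rho\Lambda)+8\rho\Lambda^2\le2\Lambda\Delta+16\Lambda^2\eta_0 .
\]
It suffices to choose $\eta_0$ so that $Q$ applications of $\Delta\mapsto2\Lambda\Delta+16\Lambda^2\eta_0$, starting from $\eta_0$, give at most $\varepsilon$.
\end{proof}

\subsection{The dictionary}
Fix integers $\nu\ge4$, $D\ge1$ and $R\ge1$, and put
\[
\kappa=\tfrac34,\qquad p=\kappa2^{-\nu}\le\tfrac3{64},\qquad M=8\cdot4^\nu,\qquad L=\tfrac34M,\qquad N=R\,2^DM .
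\]
Note that $8\kappa^2/M=p^2$.

\paragraph{Sign patterns.}
Let $H_4,H_8$ be the Sylvester--Hadamard matrices, and let $W$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Both $W$ and $\frac12H_4W$ are Hadamard matrices. Set
\[
U=I_8\otimes(\tfrac12H_4)^{\otimes\nu},
\]
and let $v_1,\dots,v_L$ be distinct columns of $H_8\otimes W^{\otimes\nu}$. The $v_j$ are orthogonal, and $v_j$ and $Uv_j$ have entries $\pm1$. The matrix $U$ is symmetric and orthogonal. Each of its rows has $4^\nu$ nonzero entries, equal to $\pm2^{-\nu}$, so the rows of $pU$ have $l_1$ norm $\kappa$.

\paragraph{Nodes.}
A \emph{node} consists of three \emph{layers} $A,B,C$ of $M$ atoms each, with Gram matrix $\Sigma$, where
\[
\Sigma=\begin{pmatrix}I&4p^2I&-pU\\4p^2I&I&pU\\-pU&pU&I\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}1&4p^2&-p\\4p^2&1&p\\-p&p&1\end{pmatrix}.
\]
The matrix $\Sigma$ is orthogonally similar to $\Gamma\otimes I$. For $a\in\R^3$ write
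\[
[a]_j=\big(a(1)v_j,\ a(2)v_j,\ a(3)Uv_j\big)\in\R^{3M},\qquad\text{so that}\quad\Sigma[a]_j=[\Gamma a]_j .
\]
Split the $3M$ positions of a node into $L$ groups $F_1,\dots,F_L$ of four positions, each group inside one layer.

\paragraph{Trees.}
Arrange nodes in $R$ complete binary trees, with roots at depth $0$ and leaves at depth $D$. The two children of a node carry the signs $\sigma=+1$ and $\sigma=-1$. Let $t_0,\dots,t_{D-1}\in\R^{3M}$ be parameters with $\|t_g\|_\infty<\frac14$. Consider a node of depth $g$, and the atom at position $l\in F_j$ in its child of sign $\sigma$. The inner products of this atom with the $3M$ atoms of the parent are defined to be
\begin{equation}\label{eq:link}
\tfrac1M\big[(\sigma\kappa,\ \sigma\kappa,\ t_g(l))\big]_j .
\end{equation}
All other inner products between different nodes are zero. This defines a symmetric matrix $G_0$ with unit diagonal.

Vectors \eqref{eq:link} with different $j$ are orthogonal, and each parent has eight of them for each $j$. So the block joining a parent to its two children has norm at most $(8(2\kappa^2+\frac1{16})/M)^{1/2}\le\frac32p$. Different parents give blocks with disjoint sets of rows and disjoint sets of columns. Adding these blocks, their transposes and the blocks $\Sigma-I$, we get
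\begin{equation}\label{eq:G0}
\|G_0-I\|\le3p+\sqrt2\,p+4p^2\le5p<\tfrac12 .
\end{equation}
The \emph{tree atoms} are the columns of $\Phi_0=G_0^{1/2}$.

\paragraph{Closing atoms.}
Let $\chi$ be the indicator vector of the $N$ atoms in the layers $A$ of the leaves. These atoms are orthonormal, so $\phi=\Phi_0\chi/\sqrt N$ is a unit vector. Add $N/4-1$ orthogonal dimensions to the space. In the span of $\phi$ and these dimensions, choose an orthonormal basis $\Psi$ whose $N/4$ vectors have sum $\frac12\sqrt N\phi$. These are the \emph{closing atoms}, and $\Phi=[\Phi_0,\Psi]$. Thus $d=n-1$ and $n\le7N$. For $\psi\in\Psi$ and a tree atom $\varphi_i$,
\begin{equation}\label{eq:psi}
\ps{\psi,\varphi_i}=\tfrac2N(G_0\chi)(i),\qquad\text{and}\qquad\|G_0\chi\|_\infty\le1 .
\end{equation}
To check the last bound, note that $|G_0\chi|$ is at most $1$, $4p^2$ and $\kappa$ on the three layers of a leaf. At depth $D-1$ the terms containing $\sigma$ cancel, which leaves at most $2\|t_{D-1}\|_\infty$. At smaller depths $G_0\chi$ vanishes.

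\begin{Lemma}\label{lem:dict}
We have $\mu\le4p^2$, $\delta_K\le5p+K/N$ for all $K$, and $\frac12\|r\|_2^2\le\|\Phi^tr\|_2^2\le4\|r\|_2^2$ for all $r\in\R^d$. The kernel of $\Phi$ is spanned by $z=\chi-2\cdot\mathbf 1_\Psi$.
\end{Lemma}

\begin{proof}
Each off-diagonal entry of $G$ is bounded by one of $4p^2$, $p2^{-\nu}$, $\kappa/M$ and $2/N$, and the first is the largest. Split a $K$-sparse vector $x$ into its tree part $x'$ and its closing part $x''$. By \eqref{eq:G0} and \eqref{eq:psi},
\[
|x^t(G-I)x|\le5p\|x'\|_2^2+\tfrac4N\|x'\|_1\|x''\|_1\le5p\|x\|_2^2+\tfrac1N\|x\|_1^2\le(5p+\tfrac KN)\|x\|_2^2 .
\]
The bounds on $\Phi^tr$ follow from \eqref{eq:G0}, since $\Psi$ is orthonormal and its span contains the added dimensions. In particular $\Phi$ has rank $n-1$. Finally $\Phi z=\sqrt N\phi-\sqrt N\phi=0$.
\end{proof}

\subsection{Replication of the error}
For $x\in\R^{3M}$, let $x^{(g)}\in\R^n$ be equal to $x$ on every node of depth $g$ and to zero elsewhere. Fix $g<D$. From now on $A,B,C$ also denote the unions of these layers over all nodes of depth $g$, and $F_j$ the union of the $j$th groups over all nodes of depth $g+1$. Each of these sets is made of pairwise orthogonal atoms. \emph{Round $j$} is the schedule
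\[
(F_j,\ A,\ F_j,\ B,\ F_j,\ C),
\]
and $\mathcal S_g$ is the concatenation of rounds $1,\dots,L$. Put $u=(2,1,p)$.

\begin{Lemma}\label{lem:round}
If $t_0=\dots=t_g=0$, then round $j$ is forced from $[u]_j^{(g)}$, and its final state is $0$.
\end{Lemma}

\begin{proof}
Consider states equal to $[a]_j$ on each node of depth $g$, to $\sigma b$ on the atoms of $F_j$ in each child of sign $\sigma$, and to zero elsewhere. Their correlations are $[c]_j$ on the nodes of depth $g$ and $\sigma c_F$ on $F_j$, where
\[
c=\Gamma a+\tfrac43p^2b\,(1,1,0),\qquad c_F=b+\tfrac34\big(a(1)+a(2)\big).
\]
Here we used $8\kappa/M=\frac43p^2$. The six sweeps preserve this form. The table gives the values just before each sweep, and the common modulus $\tau$ of the correlations on the swept set.
\[
\begin{array}{c|c|c|c|c|c|c}
\text{sweep}&a&b&c&c_F&\tau&\text{bound outside}\\\hline
F_j&(2,1,p)&0&(2+3p^2,\,1+9p^2,\,0)&9/4&9/4&2+39p^2\\
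A&(2,1,p)&-9/4&(2,\,1+6p^2,\,0)&0&2&3/2+36p^2\\
F_j&(0,1,p)&-9/4&(0,\,1-2p^2,\,2p)&-3/2&3/2&1+24p^2\\
B&(0,1,p)&-3/4&(2p^2,\,1,\,2p)&0&1&3/4+2p\\
F_j&(0,0,p)&-3/4&(-2p^2,\,0,\,p)&-3/4&3/4&2p\\
C&(0,0,p)&0&(-p^2,\,p^2,\,p)&0&p&3p/4+p^2
\end{array}
\]
The last sweep leaves $a=0$ and $b=0$. In each row the last entry is smaller than $\tau$, since $p\le3/64$. It remains to show that this entry bounds all correlations outside the swept set, during any partial sweep. We use three facts.

(a) \emph{For $l\notin F_j$, $\sum_{i\in F_j}|G(l,i)|\le16p^2$.} At depth $g$ the sum is at most $8\kappa/M$. For other tree atoms it has at most four nonzero terms, each at most $4p^2$. For a closing atom it is at most $\frac{4N}M\cdot\frac2N=\frac{16}9p^2$. Hence a partial sweep of $F_j$ changes any outside correlation by at most $16p^2\tau$.

(b) \emph{Before each sweep, an atom that is neither at depth $g$ nor in $F_j$ has correlation at most $16p^2|b|$ in modulus.} By (a), it suffices to see that $[a]_j^{(g)}$ contributes nothing to it. At depth $g+1$ this follows from the orthogonality of the $v_i$. At depth $g-1$, the contributions of two siblings cancel, because $t_{g-1}=0$. The closing atoms are orthogonal to the atoms of depth $g$, because $G_0\chi$ vanishes at that depth when $t_g=0$. Other depths are not linked to depth $g$.

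(c) \emph{A partial sweep of a layer changes any outside correlation by at most $\frac34\tau$.} For an atom of depth $g$ or $g+1$, the moduli of its inner products with the layer add up to at most $\kappa$. An atom of depth $g-1$ receives at most $2M$ contributions $\pm\kappa\tau/M$. They come in opposite pairs, so every partial sum has modulus at most $\kappa\tau$. No other atom is affected.

Adding the changes (a) or (c) to the initial values, given by the table and by (b), yields the last column. The only exception is the layer $B$ during the sweep of $A$. There the change is at most $4p^2\tau$, and the correlation stays at most $1+14p^2<3/2$.
\end{proof}

\begin{Lemma}\label{lem:gen}
Let $t_0=\dots=t_{g-1}=0$, fix $t_{g+1},\dots,t_{D-1}$, and let $w'\in\R^{3M}$ be arbitrary. There are $w_g,t\in\R^{3M}$ such that, for $t_g=\varepsilon t$ and all small $\varepsilon>0$, the schedule $\mathcal S_g$ is forced from $w_g^{(g)}$ and its final state is $\varepsilon\,(w')^{(g+1)}+O(\varepsilon^2)$.
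\end{Lemma}

\begin{proof}
\emph{Step 1: the case $\varepsilon=0$.} For $i=1,2,3$, let $P_ia=a-(\Gamma a)(i)e_i$ on $\R^3$, and let $P=P_3P_2P_1$. The kernel of $P_i$ is $\R e_i$ and its range is the plane $E_i=\{a:(\Gamma a)(i)=0\}$. No entry of $\Gamma$ vanishes, so none of these planes contains $e_1$, $e_2$ or $e_3$. Hence $P$ restricts to a bijection of $E_3$. Since $u\in E_3$, we can define, for $\theta>0$,
\[
w_g=\sum_{i=1}^L\theta^{\,i-1}\,[P^{1-i}u]_i .
\]
If $i\ne j$, a state $[a]_i^{(g)}$ has zero correlations on $F_j$, so round $j$ maps it to $[Pa]_i^{(g)}$. Sweeps are linear maps. By Lemma~\ref{lem:round} and induction, the state before round $j$ is
\[
\theta^{\,j-1}\Big([u]_j+\sum_{i>j}\theta^{\,i-j}[P^{j-i}u]_i\Big)^{(g)},
\]
and the final state is $0$. The vector in parentheses tends to $[u]_j$ as $\theta\to0$. By Lemma~\ref{lem:round} and continuity, we can fix $\theta$ so that all $L$ rounds are forced. For any fixed $t$, the schedule $\mathcal S_g$ then remains forced for small $\varepsilon$.

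\emph{Step 2: the first order in $\varepsilon$.} All states of $\mathcal S_g$ vanish outside depths $g$ and $g+1$. They take a common value $h=(h_A,h_B,h_C)$ on the nodes of depth $g$, and a value that we write $\xi+\sigma\xi'$ on the children of sign $\sigma$. By \eqref{eq:link}, the correlations on a node of depth $g$ are
\[
\Sigma h+\frac2M\sum_j\sum_{l\in F_j}\big[(\kappa\xi'(l),\ \kappa\xi'(l),\ \varepsilon t(l)\xi(l))\big]_j .
\]
A sweep of $F_j$ acts, for $l\in F_j$, by
\begin{align*}
\xi(l)&\leftarrow\xi(l)-(\Sigma\xi)(l)-\varepsilon t(l)\ps{Uv_j,h_C}/M,\\
\xi'(l)&\leftarrow\xi'(l)-(\Sigma\xi')(l)-\kappa\ps{v_j,h_A+h_B}/M .
\end{align*}
Initially $\xi=0$, so $\xi=O(\varepsilon)$ throughout the $6L$ sweeps. The updates of $(h,\xi')$ involve $\varepsilon$ and $\xi$ only through $\varepsilon\xi=O(\varepsilon^2)$. Therefore $(h,\xi')$ stays within $O(\varepsilon^2)$ of its value in Step 1, and ends at $O(\varepsilon^2)$.

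Consider the third and last sweep of $F_j$. At that time $\xi$ has its final values on $F_{<j}=F_1\cup\dots\cup F_{j-1}$ and vanishes on the later groups. The fifth row of the table gives $\ps{Uv_j,h_C}/M=p\theta^{j-1}+O(\varepsilon^2)$. As $\Sigma$ is the identity on $F_j\times F_j$, the final value at $l\in F_j$ is
\[
\xi(l)=-\sum_{l'\in F_{<j}}\Sigma(l,l')\xi(l')-\varepsilon\,t(l)\,p\theta^{j-1}+O(\varepsilon^3).
\]
We choose
\[
t(l)=-\frac1{p\theta^{j-1}}\Big(w'(l)+\sum_{l'\in F_{<j}}\Sigma(l,l')w'(l')\Big),\qquad l\in F_j .
\]
Induction on $j$ then gives $\xi=\varepsilon w'+O(\varepsilon^3)$ at the end of $\mathcal S_g$.
\end{proof}

\begin{Lemma}\label{lem:all}
There are parameters $t_0,\dots,t_{D-1}$, a vector $w_0\in\R^{3M}$ with $\|w_0\|_\infty=1$, and numbers $\omega,\zeta>0$, all depending only on $\nu$ and $D$, such that the following holds for every $R$. The schedule $(\mathcal S_0,\dots,\mathcal S_{D-1},\Psi)$ has margin at least $\omega$ from $w_0^{(0)}$, the $l_\infty$ norms of its states do not depend on $R$, and its final state $\bar h$ satisfies
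\begin{equation}\label{eq:end}
\|\bar h-\zeta z\|_\infty<\zeta/1000 .
\end{equation}
\end{Lemma}

\begin{proof}
First let $R=1$. Say that a vector is \emph{$g$-trapped} if $(\mathcal S_g,\dots,\mathcal S_{D-1},\Psi)$ is forced from it and the final state satisfies \eqref{eq:end} for some $\zeta>0$. This is an open condition on the vector and the parameters jointly, because $G$ is continuous in the parameters and $z$ does not depend on them. It is also invariant under positive scaling of the vector.

By downward induction on $g$, we find $t_g,\dots,t_{D-1}$ and $w_g$ such that $w_g^{(g)}$ is $g$-trapped when $t_0=\dots=t_{g-1}=0$. For $g=D$, take $w_D^{(D)}=\chi$. By \eqref{eq:psi}, the correlations of $\chi$ on $\Psi$ equal $2$. For $J\subseteq\Psi$, the correlations of $T_J\chi$ on the tree atoms are $(1-4|J|/N)G_0\chi$, of modulus at most $1$. So the sweep of $\Psi$ is forced, and it ends at $z$.

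For the induction step, apply Lemma~\ref{lem:gen} with $w'=w_{g+1}$. As $\varepsilon\to0$, the parameter $t_g=\varepsilon t$ tends to $0$, and the final state of $\mathcal S_g$, divided by $\varepsilon$, tends to $w_{g+1}^{(g+1)}$. For small $\varepsilon$ this state is therefore $(g+1)$-trapped, $\mathcal S_g$ is forced, and $\|t_g\|_\infty<\frac14$. This completes the induction. We normalize $w_0$ and let $\omega$ be the margin.

Now use the same parameters with $R$ trees. The states take the same values as before on each tree and on each closing atom. Until the sweep of $\Psi$, the correlation of a tree atom depends only on its own tree. By \eqref{eq:psi}, that of a closing atom is the average over the trees of values that occur when $R=1$. During the sweep of $\Psi$, the correlation of a tree atom is an affine function of $|J|/|\Psi|$, with the same endpoints as for $R=1$. So the margin is still at least $\omega$.
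\end{proof}

\subsection{Convergence to a wrong representation}
\begin{proof}[Proof of Theorem~\ref{th:neg}]
Let $\nu$ be the least integer with $2^\nu\ge9/(2\delta)$. Then $\nu\ge4$, $6p\le\delta$ and $3M<1944/\delta^2<m$. Let $D$ be the least integer with $2^D\ge6\lambda/p$, and let $R=\lfloor(m-1)/(3M)\rfloor$. Then $3RM<m\le6RM$ and $\lambda m\le pN$. Take the dictionary of Lemma~\ref{lem:all} and $w=w_0^{(0)}$, so that $\|w\|_0<m$. Lemma~\ref{lem:dict} gives $\delta_{\lambda m}\le6p\le\delta$ and $\mu\le4p^2\le\delta^2/9$.

The numbers $n_1=n/R$, $Q=6LD+1$, $\omega$ and $\zeta$ depend only on $\delta$ and $\lambda$. By \eqref{eq:psi}, the rows of $G$ have $l_1$ norm at most $n_1+\frac12$ for tree atoms and at most $1+2n/N\le15$ for closing atoms. So the constant $\Lambda$ of Lemma~\ref{lem:track} can also be taken to depend only on $\delta$ and $\lambda$. Fix $\varepsilon=\frac12\min(1,\omega/(2\Lambda),\zeta/1000)$, let $\eta_0$ be given by that lemma, and put
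\[
\eta=\min\Big(\frac{\min(\eta_0,1/10)}{96\,n_1},\ \frac\omega{48},\ \frac\zeta{12}\Big).
\]
Then $n\le n_1m\le m/\eta$.

Let $x^*$ and $\beta$ be as in the statement. Each root carries an entry of $w$ of modulus $1$, so $\|x^*\|_1\ge R/2$. Also $\|x^*\|_2\le2\sqrt n\le6\sqrt N$ and $\|y\|_2\le4\sqrt n$. Hence
\[
\rho\le48n/\beta\le96\,n_1\eta\le\min(\eta_0,1/10),
\]
and Lemmas~\ref{lem:large} and~\ref{lem:track} apply. The first gives (i), and shows that $x_k$ converges to some $x_\infty$ with $\Phi x_\infty=y$. The second shows that the algorithm follows the schedule.

Let $k_1$ and $k_2$ be the iterations at which the sweep of $\Psi$ starts and ends. By \eqref{eq:end}, $\|h_{k_2}-\zeta z\|_\infty\le\zeta/500$. Since $\Phi z=0$, this gives $\|r_{k_2}\|_2\le\zeta\sqrt n/250$. By \eqref{eq:path}, for all $k\ge k_2$,
\[
\|h_k-h_{k_2}\|_1\le\tfrac{12}{250}\,\zeta n\le0.34\,\zeta N .
\]
It follows that
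\begin{equation}\label{eq:stuck}
\ps{h_k,\chi}\ge\zeta N/2
\end{equation}
for $k\ge k_2$. This also holds for $k_1\le k\le k_2$ by Lemma~\ref{lem:track}, because $T_J$ does not change the tree coordinates when $J\subseteq\Psi$.

Now $x^*-x_\infty$ lies in the kernel, so it equals $\zeta_\infty z$, and $\zeta_\infty\ge\zeta/2$ by \eqref{eq:stuck}. On the $N>\lambda m$ atoms of $\support(\chi)$, the vector $w$ vanishes and $|x_\infty(i)|\ge\zeta/2-\eta\ge2\eta$. This is (ii).

For $k\ge k_1$, \eqref{eq:stuck} gives $\|h_k\|_2\ge\zeta\sqrt N/2$. At iteration $k_1$, the $N/4$ orthonormal closing atoms have correlations of modulus at least $\omega/2$. The residual norm is nonincreasing, so for $k\le k_1$,
\[
2\|h_k\|_2\ge\|r_k\|_2\ge\|r_{k_1}\|_2\ge\omega\sqrt N/4 .
\]
In both cases $\|h_k\|_2\ge6\eta\sqrt N\ge\eta\|x^*\|_2$, which is (iii).
\end{proof}

The instances of Theorem~\ref{th:neg} are easy for other methods. Take $\delta<1/3$, $\lambda\ge31$ and an $m$-sparse $x^*$. Then Basis Pursuit and OMP recover $x^*$~\cite{CZ14,Z11}. So does Algorithm~\ref{algo} with the exact radius $\beta=\|x^*\|_1$, for which $x^*$ is the only solution of \eqref{eq:relax}. The failure is caused by overestimating the radius, which is harmless under the coherence condition of~\cite{CERA18}. In particular, Lemma~1 of~\cite{CERA18} asks for a radius larger than $2m\|y\|_2\ge\sqrt m\,\|x^*\|_1$, and all these radii fail here once $m\ge\eta^{-2}$.

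Keeping the largest coefficients of the limit does not repair the failure. Add to $w$ a coefficient $\eta$ on an atom in a layer $B$ of a leaf. The resulting $x^*$ is $m$-sparse, and $x_\infty$ has the same coefficient on this atom, since $z$ vanishes there. By (ii), more than $\lambda m$ wrong atoms have a larger one.

Theorem~\ref{th:neg} is a worst-case statement, and its constant $\eta$ is very small. The relative error in (iii) does not shrink with $m$ when $\delta$ and $\lambda$ are fixed, but it must shrink as $\lambda$ grows, by the polynomial decay proved in~\cite{LSK16}. We do not treat random dictionaries, or radii with $1<\beta/\|x^*\|_1<1/\eta$.

\end{document}
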